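\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Unt}{\mathit{Untime}}
\newcommand{\price}{\mathit{price}}
\newcommand{\done}{\mathit{done}}
\newcommand{\ins}[1]{\mathsf{#1}}

\title{On the exact exponent of MITL model-checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Region-based algorithms for MITL enumerate orderings of the fractional parts of their clocks, a cost that the \textsc{ExpSpace}-hardness of the logic does not explain. We show that this cost is unavoidable, in the pointwise semantics over infinite words. A timed automaton with a fixed number of clocks and constants in $\{0,1\}$ can be checked against $\lozenge(a\wedge\lozenge_{[m,m+1]}b)$ in time $m^{(2+o(1))m}$ times a polynomial in its size. For every $\varepsilon>0$ and all large $m$, some such automaton with $O(1/\varepsilon)$ clocks and size polynomial in $m$ has a counterexample, but none shorter than $m^{(2-\varepsilon)m}$. Under the Strong Exponential Time Hypothesis, no algorithm improves the constant $2$. Unconditionally, the problem needs nondeterministic space of order $m\log m$, while order $m$ suffices over integer time. More generally, we determine the worst-case growth of the state space for every list of bounded intervals, up to a factor $1+o(1)$ in the exponent as the ratios $\sup(I)/|I|$ tend to infinity.
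\end{abstract}

\section{Introduction}

A \emph{model-checker} receives a system $\Bb$ and a specification. It looks for a behaviour of $\Bb$ that satisfies the negation $\varphi$ of the specification. In the \emph{automata-based approach} this search takes place in a finite graph, and the price of $\varphi$ is the factor by which it enlarges that graph. For real-time systems, $\Bb$ is usually a \emph{timed automaton} \cite{AD94}, $\varphi$ is often a formula of MITL \cite{AFH96}, and the graph is made of regions or zones.

Brihaye, Esti\'evenart and Geeraerts \cite{BEG13,BEG14} build such graphs from the one-clock alternating automata of Ouaknine and Worrell \cite{OW07}. They group clock copies into intervals, bound the number of intervals by a function of $\varphi$, and obtain region-based and zone-based algorithms over infinite words \cite{BEG14}. Their running example is the case $m=1$ of
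\[
\varphi_m=\Box(a\Rightarrow\lozenge_{[m,m+1]}b).
\]
For $\varphi_m$ their translation uses $\Theta(m)$ clocks, as do the later ones \cite{BGHM17,AGGS24,HKMMP25}. A region records the order of the fractional parts of these clocks. This leads to $2^{O(m\log m)}$ regions, which is also the bound for the recent procedure of Bouyer, Srivathsan and Vishwanath \cite{BSV26}. (The rough estimate stated in \cite{BEG14} has an exponent cubic in $m$.)

The best earlier lower bound that we know comes from the proof of \textsc{ExpSpace}-hardness \cite{AH93,AFH96}. That proof works over integer time and stores a bounded number of bits per time unit, so it accounts for $2^{\Omega(m)}$ states only. One could hope that the orderings are an artefact. The clocks for $\varphi_m$ are used in first-in first-out order, and $\varphi_m$ cannot force two events to be an exact distance apart. A better abstraction might therefore avoid them.

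In this paper we show that none can, and we compute the leading term of the exponent. Suppose that the modalities of a formula carry bounded intervals $I_1,\dots,I_n$, and let
\[
k_i=\left\lceil\frac{\sup(I_i)}{|I_i|}\right\rceil,\qquad K=\sum_i k_i,\qquad S=2\sum_i k_i\log_2\big(K\,|I_i|\big).
\]
Section~\ref{sec:prelim} extends $S$ to unbounded intervals and defines an error term $E$, which is $o(S)$ when all $k_i$ tend to infinity. First, in Section~\ref{sec:upper}, we show that every formula has price at most $2^{S+O(E)}$. The translation is assembled from known ideas, and the point is to count its regions accurately.

Then, in Section~\ref{sec:lines}, we give our main construction. For \emph{every} list of bounded intervals and every $\varepsilon>0$, the formula $\bigwedge_i\Box(a_i\Rightarrow\lozenge_{I_i}b_i)$ provides a small timed automaton with a reliable memory of $(1-\varepsilon)S-O_\varepsilon(E)$ bits. Each modality acts as a delay line in which real numbers circulate. The line is faulty, but it can move each number in one direction only, so one checksum detects all faults.

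Finally, in Section~\ref{sec:lower}, we deduce that the price of these formulas is $2^{(1+o(1))S}$ when all $k_i$ tend to infinity. In particular, the price of $\varphi_m$ is $m^{(2+o(1))m}$. The lower bound concerns the length of the shortest counterexample, so it applies to regions, to zones, and to any other abstraction without spurious runs. For arbitrary algorithms, we show that the constant $2$ is optimal under the Strong Exponential Time Hypothesis (SETH), and that space of order $m\log m$ is necessary without any hypothesis. Both statements carry over to satisfiability.

The construction borrows several ideas. Fractional parts carry data in \cite{AD94,OW07,FHL16}, and integer parts do so in \cite{CY92}. Detecting one-sided errors by a sum is the principle of Berger codes \cite{Ber61} and of the budgets used for lossy counter machines \cite{Sch10}. Postponing the verdict to the end of the computation is as in offline memory checking \cite{BEGKN94}. What is new, to our knowledge, is that one non-punctual modality implements such a memory, and that its capacity matches the number of regions, including the leading constant.

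\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notions.} Logarithms are in base $2$. We write $\langle l,u\rangle$ for an interval whose ends may be open or closed, and $|I|$ for the length of $I$. A \emph{timed word} is an infinite sequence $(\sigma_1,\tau_1)(\sigma_2,\tau_2)\ldots$ of letters with non-decreasing non-negative real timestamps. For a set $L$ of timed words, $\Unt(L)$ is obtained by erasing the timestamps. As in \cite{BEG14}, time is not required to diverge, but it does diverge in all the words of our lower bounds.

\paragraph{Metric Interval Temporal Logic.} Formulas are built from letters by Boolean connectives and modalities $U_I$, where $I$ has positive length and endpoints in $\N\cup\{+\infty\}$. Position $i$ satisfies $\varphi_1U_I\varphi_2$ iff some $j\geq i$ with $\tau_j-\tau_i\in I$ satisfies $\varphi_2$ and all positions in $[i,j)$ satisfy $\varphi_1$. We let $\varphi_1\tilde U_I\varphi_2=\neg(\neg\varphi_1U_I\neg\varphi_2)$, $\lozenge_I\varphi=\top U_I\varphi$ and $\Box_I\varphi=\bot\tilde U_I\varphi$, and we omit $I=[0,+\infty)$. The set of words whose first position satisfies $\varphi$ is $\sem{\varphi}$. The alphabet may contain letters that do not occur in $\varphi$. We assume that formulas are in negative normal form and contain a modality.

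\begin{definition}
For bounded $I$, let $d(I)=|I|$ and $k(I)=\lceil\sup(I)/|I|\rceil$. For unbounded $I$, let $d(I)=\inf(I)+1$ and $k(I)=1$. For a list $I_1,\dots,I_n$, write $d_i=d(I_i)$, $k_i=k(I_i)$ and
\[
K=\sum_i k_i,\quad S=2\sum_i k_i\log(Kd_i),\quad E=K+\sum_i\log(Kd_i),\quad P=\prod_i 2Kd_i .
\]
We write $K(\varphi)$, $S(\varphi)$, $E(\varphi)$, $P(\varphi)$ when the list has one interval for each occurrence of a modality in $\varphi$.
\end{definition}
Observe that $n\leq K$ and $P\leq 2^E$. If all $k_i$ are at least $k\geq2$, then $E\leq S/\log k$.

\begin{example}
For $\varphi_m$ the list is $[0,+\infty),[m,m+1]$. Hence $K=m+2$, $S=2(m+2)\log(m+2)$, $E=O(m)$ and $P=O(m^2)$.
\end{example}

\paragraph{Timed automata and regions.} We use timed automata (TA) with B\"uchi acceptance \cite{AD94}. Guards are conjunctions of constraints $x\bowtie c$, with $c\in\N$ and ${\bowtie}\in\{<,\leq,\geq,>\}$. Let $\Bb$ have description length $|\Bb|$ and set of clocks $X$, and let $c_x$ be the largest constant compared with $x$. A \emph{region} gives the \emph{class} of each clock $x$ among the $2c_x+2$ sets $\{0\},(0,1),\dots,\{c_x\},(c_x,+\infty)$. It also gives the weak order of the fractional parts of the clocks that are not in their last class.

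Region equivalence is a time-abstract bisimulation \cite{AD94}. The pairs of a location and a region therefore form a B\"uchi automaton for $\Unt(L(\Bb))$. This remains true if guards are Boolean combinations of constraints, and if we ignore \emph{inactive} clocks, which will be reset before they are tested \cite{DY96}. We measure the system by the usual kind of bound on the size of this automaton:
\[
R(\Bb)=|\Bb|\cdot\prod_{x\in X}4|X|(c_x+1).
\]

\begin{definition}
The \emph{price} of $\varphi$ is the least real $\price(\varphi)$ such that, for every TA $\Bb$, the language $\Unt(L(\Bb)\cap\sem{\varphi})$ is accepted by a non-deterministic B\"uchi automaton with at most $\price(\varphi)\cdot R(\Bb)$ states.
\end{definition}

\section{Counting the regions of an MITL formula}\label{sec:upper}

In this section, we show that $\price(\varphi)\leq2^{S+O(E)}$. We group pending obligations into intervals, as in \cite{BEG13,BEG14}. We let a group be discharged by a chain of close witnesses, which halves the number of clocks for $U_I$. Translations that exploit such chains appear in \cite{MNP06,AGGS24,HKMMP25}. We give the details because the count depends on them.

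\paragraph{Queue automata.} Let $I=\langle l,u\rangle$ be bounded, $d=d(I)$ and $k=k(I)$. A \emph{queue automaton} for $I$ is a TA, with all locations accepting, that maintains a queue of \emph{clusters} $[s_1,e_1],[s_2,e_2],\dots$ Here $s_1\leq e_1\leq s_2\leq\cdots$ are past timestamps, each represented by a clock reset at that time. At time $\tau$ the automaton can remove clusters from the front, \emph{append} $[\tau,\tau]$, or \emph{extend} the last cluster by setting its right endpoint to $\tau$. It blocks if more than $k+1$ clusters remain after a step. It has one further clock and one further bit, and its constants are at most $u$. With a circular buffer of $k+2$ pairs of clocks, it has $O(k^2)$ locations, and the unused pairs are inactive.

\begin{proposition}\label{prop:tester}
Let $p,p',p''$ be propositions. Each of the formulas $\Box(p\Rightarrow p'U_Ip'')$ and $\Box(p\Rightarrow p'\tilde U_Ip'')$ is recognised by the product of at most two TA. One has $O(1)$ locations, $O(1)$ clocks and constants $O(k(I)d(I))$. The other is a queue automaton for $I$, and is present only if $I$ is bounded.
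\end{proposition}
\begin{proof}
\underline{Unbounded $I$.} Up to scaling time, $\inf(I)\in\{0,1\}$. This leaves finitely many formulas, each of which has a TA by \cite{BEG14}. Scaling back gives the result.

\smallskip\noindent\underline{Bounded $\tilde U_I$.} At a position with timestamp $\tau$, the queue automaton does the following, in this order.
\begin{enumerate}
\item It removes the clusters $[s,e]$ with $\tau-e>u$.
\item If $p$ holds, it extends the last cluster $[s,e]$ when there is one and $\tau-e<d$, and appends otherwise.
\item If $p''$ fails, it requires $\tau\notin[s,e]+I$ for every cluster.
\item If $p'$ holds, it empties the queue.
\end{enumerate}
Successive $p$-positions $i$ of a cluster are less than $d$ apart, so $[s,e]+I$ is the union of their sets $\tau_i+I$. Thus step 3 fails exactly when the formula is violated. The right endpoints lie in $[\tau-u,\tau]$ and are at least $d$ apart, so there are at most $k+1$ clusters.

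\smallskip\noindent\underline{Bounded $U_I$.} Write $I=I^\uparrow\cap I^\downarrow$, with $I^\uparrow=\langle l,+\infty)$ and $I^\downarrow=[0,u\rangle$. The first TA checks $\Box(p\Rightarrow p'U_{I^\uparrow}p'')$. On a word that it accepts, every $p$-position $i$ has a first $p''$-position $w(i)\geq i$ with $\tau_{w(i)}-\tau_i\in I^\uparrow$. The map $w$ is non-decreasing, and it remains to check that
\begin{equation}\label{eq:late}
\tau_{w(i)}-\tau_i\in I^\downarrow\quad\text{for every $p$-position $i$.}
\end{equation}
At a position with timestamp $\tau$, the queue automaton does the following.
\begin{enumerate}
\item If the queue has a first cluster $[s,e]$, it requires that $\tau-s\in I^\downarrow$ or that some earlier $p''$-position has a timestamp greater than $\tau-d$.
\item If $p$ holds, it chooses between extending and appending.
\item If $p''$ holds, it removes the clusters $[s,e]$ with $\tau-e\in I^\uparrow$.
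\end{enumerate}
Suppose that it has a run, and let $j=w(i)$. If $j=i$, then \eqref{eq:late} is clear. Otherwise the cluster that received $i$ is still present when $j$ is read, by minimality of $j$. So one alternative of step 1 holds at $j$. In the first, $\tau_j-\tau_i\leq\tau_j-s\in I^\downarrow$. In the second, some $p''$-position $j'<j$ has $\tau_j<\tau_{j'}+d$. Minimality of $j$ gives $\tau_{j'}-\tau_i\leq l$, hence $\tau_j-\tau_i<u$.

Conversely, assume \eqref{eq:late}. Cut the sequence of $p''$-positions into \emph{blocks} wherever two successive ones are at least $d$ apart. At a $p$-position $i$, extend iff there is a last cluster and the witnesses $w(\cdot)$ of its positions lie in the block of $w(i)$. Different clusters in the queue then have different blocks.

Consider step 1 at position $j$, and let $i$ and $i'$ be the first and last positions of the first cluster. Since this cluster is still present, $w(i')\geq j$. If $w(i)\geq j$, the first alternative holds by \eqref{eq:late}. Otherwise $w(i)<j\leq w(i')$ with $w(i)$ and $w(i')$ in one block, and the second alternative holds. After step 3, the witnesses of the last positions of the remaining clusters have timestamps in $[\tau_j,\tau_j+u]$. They lie in different blocks, so there are at most $k+1$ of them.\qed
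\end{proof}

\begin{theorem}\label{thm:upper}
For every MITL formula $\varphi$, $\price(\varphi)\leq2^{S+O(E)}$. On inputs of length $\ell$, whether $L(\Bb)\cap\sem{\varphi}\neq\emptyset$ can be decided in time $R(\Bb)\,2^{S+O(E)}\ell^{O(1)}$, and in non-deterministic space $O(S+E+\log R(\Bb)+\log\ell)$.
\end{theorem}
\begin{proof}
At each position, guess a bit $p_i$ for each of the $n$ modalities. Evaluate the two arguments of the $i$-th modality, replacing their maximal temporal subformulas by the guessed bits, and call the results $p_i'$ and $p_i''$. Evaluate $\varphi$ in the same way. Since $\varphi$ is in negative normal form, a word satisfies $\varphi$ iff, for some guesses, $\varphi$ evaluates to true at the first position and the automata of Proposition~\ref{prop:tester} accept $(p_i,p_i',p_i'')$ for all $i$. We count the regions of the product of these automata with $\Bb$.

Apart from the location of $\Bb$, there are $2^{O(K)}$ choices for the locations and for the counter that combines the B\"uchi conditions. For the clocks that belong neither to $\Bb$ nor to a queue, there are $P^{O(1)}$ choices of classes.

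The active clocks of a queue are sorted. Their classes are therefore determined by a multiset of at most $2k+2$ among $2u+2$ classes. As $u\leq kd$, the number of such multisets is
\[
\binom{2u+2k+4}{2k+2}\leq\big(3(d+1)\big)^{2k+2}\leq(6d)^{2k+2}.
\]
All the queues together contribute $2^{2\sum_ik_i\log d_i+O(E)}$.

Besides the $x$ clocks of $\Bb$, at most $y=2K+O(n)$ clocks are active. The number of weak orders is at most $(x+y)^{x+y}\leq(2x)^x(2y)^y$, and $(2y)^y=2^{2K\log K+O(E)}$.

Multiplying these factors with the locations and classes of $\Bb$ gives $R(\Bb)2^{S+O(E)}$ states. Each state has one immediate time successor and at most $|\Bb|2^{O(n)}$ discrete successors, each computable in time polynomial in $K$ and $\ell$. This gives the time bound. For the space bound, guess an accepting lasso on the fly.\qed
\end{proof}

\section{MITL modalities as delay lines}\label{sec:lines}

In this section, we show that almost all of these $S$ bits can be used as memory. A \emph{delay formula} is a conjunction $\psi=\psi_1\wedge\dots\wedge\psi_n$ in which each $\psi_i$ is
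\[
\text{a \emph{response} }\ \Box(a_i\Rightarrow\lozenge_{I_i}b_i)\qquad\text{or an \emph{exclusion} }\ \Box(a_i\Rightarrow\Box_{I_i}\neg b_i).
\]
The $2n$ letters are distinct and the intervals $I_i=\langle l_i,u_i\rangle$ are bounded. We fix $\psi$, a real $0<\varepsilon<1$ and $r=\lceil3/\varepsilon\rceil\geq4$. In this section, constants hidden by $O(\cdot)$ depend on $r$ only, and $K,S,E,P$ refer to the list $I_1,\dots,I_n$. The $n$ outer modalities at most double $K$, so
\begin{equation}\label{eq:outer}
S\leq S(\psi)\leq S+O(E),\qquad E\leq E(\psi)=O(E),\qquad P\leq P(\psi).
\end{equation}

\paragraph{Ticks.} Our words contain a letter $\#$, the \emph{tick}, at times $\theta_0<\theta_1<\cdots$ with $\theta_{j+r}=\theta_j+1$. The first letter is a tick, and no other letter is simultaneous with a tick. The piecewise linear map $f$ with $f(\theta_j)=j/r$ is increasing and satisfies $f(t+1)=f(t)+1$. It thus preserves every comparison of a time difference with an integer. In particular it preserves MITL formulas, and the runs of a TA whose first transition is unguarded and resets all clocks. We may therefore \emph{normalise} words so that $\theta_j=j/r$.

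We call $(j/r,(j+1)/r)$ the $j$-th \emph{segment}, and $j\bmod r$ its \emph{colour}. For a segment $T$, we write $T[\lambda]$ for the point of $T$ with fractional part $\lambda$, if there is one.

\paragraph{Slots and cells.} We call each conjunct $\psi_i$ a \emph{line}, and we drop its index when it is clear. A line has $\mu=\lfloor u/(d+2d/r)\rfloor$ \emph{slots}. Slot $j$, for $0\leq j<\mu$, has the \emph{window}
\[
W_j=j(d+2d/r)+(0,2d/r),
\]
which spans $2d$ segments. The \emph{visit} of this slot in \emph{round} $t\in\N$ is the smallest time interval containing $tu+W_j$ and $tu+W_j+d$. The visits of a line are pairwise disjoint.

With each visit we associate two \emph{inputs} $\alpha_t\leq\beta_t$ and two \emph{outputs} $\alpha'_t,\beta'_t$, all in $W_j$. They are represented by four letters, at the following times after $tu$:
\[
\begin{array}{l|c|c}
&\quad\text{letters }b_i\quad&\quad\text{letters }a_i\quad\\\hline
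\text{response}&\alpha_t,\ \ \beta_t&\alpha'_t,\ \ \beta'_t+d\\
\text{exclusion}\ &\alpha_t,\ \ \beta_t+d&\ \alpha'_t+d,\ \ \beta'_t+d
\end{array}
\]
There are no other occurrences of $a_i$ or $b_i$. We say that the slot consists of a \emph{falling cell}, with values $\alpha_t,\alpha'_t$, and a \emph{rising cell}, with values $\beta_t,\beta'_t$.

\begin{example}
Take a response with $I=[5,6]$ and $r=4$. The windows are $(0,0.5)$, $(1.5,2)$, $(3,3.5)$ and $(4.5,5)$, and they repeat every $6$ time units. Outputs $0.1$ and $0.4$ in the first visit give $a$'s at times $0.1$ and $1.4$. These require $b$'s in $[5.1,6.1]$ and in $[6.4,7.4]$. Only the two $b$'s in $(6,6.5)$ can serve, so $\alpha_1\leq0.1$ and $\beta_1\geq0.4$.
\end{example}

\begin{proposition}\label{prop:line}
Consider a word of the above form.
\begin{enumerate}
\item If it satisfies $\psi$, then $\alpha_{t+1}\leq\alpha'_t$ and $\beta'_t\leq\beta_{t+1}$ for every slot and every $t$.
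\item If $\alpha_{t+1}<\alpha'_t\leq\beta'_t<\beta_{t+1}$ for every slot and every $t$, then it satisfies $\psi$.
\end{enumerate}
\end{proposition}
\begin{proof}
A line without slots has no letters and holds trivially. A line with a slot has $l>0$, so the order of simultaneous letters is irrelevant. Fix a visit in round $t$ and measure time from $(t+1)u$. Note that windows are shorter than $d$.

For a response, the two $a$'s of the visit require $b$'s in $\langle\alpha'_t-d,\alpha'_t\rangle$ and in $\langle\beta'_t,\beta'_t+d\rangle$. Apart from those at $\alpha_{t+1}$ and $\beta_{t+1}$, all $b$'s are at distance more than $d$ from every point of the window. Since $\alpha_{t+1}\leq\beta_{t+1}$, this gives item 1. Under the hypothesis of item 2, $\alpha_{t+1}$ and $\beta_{t+1}$ lie in the interiors of the two intervals.

For an exclusion, the two $a$'s forbid $b$'s in $\langle\alpha'_t,\alpha'_t+d\rangle$ and in $\langle\beta'_t,\beta'_t+d\rangle$. There are $b$'s at $\alpha_{t+1}<\alpha'_t+d$ and at $\beta_{t+1}+d>\beta'_t$, which gives item 1. Under the hypothesis of item 2, both intervals lie strictly between these two successive $b$'s.\qed
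\end{proof}

\paragraph{References.} We reserve a few slots to hold a scale, against which the other cells will be read. Window $W_j$ spans the segments numbered $2dj,\dots,2dj+2d-1$ modulo $r$. So every colour occurs among the windows of any $r$ successive slots.

Form $g=\sum_i\lfloor\mu_i/r\rfloor$ disjoint groups of $r$ successive slots, and let $q=\lfloor g/r\rfloor-2$. We assume $q\geq1$ until the proof of Theorem~\ref{thm:sim}. For each colour $\gamma$ and each $0\leq h\leq q+1$, take a new group. Choose in it a slot whose window contains a segment of colour $\gamma$, and call one such segment its \emph{home}. This slot is the \emph{reference} $(\gamma,h)$. We denote its falling and rising cells by $(\gamma,h)^-$ and $(\gamma,h)^+$. The cells of all other slots are \emph{data cells}.

\paragraph{Programs.} A \emph{program} $\Pi$ is a finite graph with an initial and a terminal node, in which each edge carries at most one instruction. Instructions use a real register $\lambda$. For a cell $c$ and a segment $T$ of its window, they are:
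\begin{itemize}
\item $\ins{load}(c)$: set $\lambda$ to the fractional part of the input of $c$;
\item $\ins{store}(c,T)$: make $T[\lambda]$ the output of $c$;
\item $\ins{test}(c,T)$: require the input of $c$ to be greater than $T[\lambda]$ if $c$ is falling, and smaller than $T[\lambda]$ if $c$ is rising.
\end{itemize}
The last two fail if $T[\lambda]$ is undefined. A \emph{trace} of a path from the initial to the terminal node is a word of the above form with the following properties.
\begin{itemize}
\item The instructions of the path are executed successfully. Each uses the first visit of the relevant slot that starts after the visit used by the previous instruction has ended.
\item Every output that is not set by a $\ins{store}$ equals the input of the same cell in the same visit.
\item The inputs of a reference always lie in its home.
\item A letter $\done$ occurs once, after the visit used by the last instruction.
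\end{itemize}

\begin{proposition}\label{prop:ta}
For every program $\Pi$ there is a TA $\Bb_\Pi$ with $2n+r+2$ clocks, constants in $\{0,1,d_1,\dots,d_n\}$ and $R(\Bb_\Pi)\leq(|\Pi|P)^{O(1)}$ that accepts exactly the traces of $\Pi$, up to normalisation, dummy letters and the order of simultaneous letters. Its first transition is unguarded and resets all clocks.
\end{proposition}
\begin{proof}
One clock is reset at every letter. It detects whether time has elapsed, which lets us check strict order between letters. Next, $r$ clocks are reset by the ticks in turn, and check $\theta_{j+r}=\theta_j+1$.

The location stores the current edge of $\Pi$ and $O(1)$ further bits. For each line $i$ it also stores the number of ticks modulo $ru_i$, and which of the four letters of the current visit have been read. It thus knows the current slot and segment of each line. Two clocks per line are reset at the letters representing $\alpha_t$ and $\beta_t$. Each of the conditions $\alpha_t\leq\beta_t$, $\alpha'_t=\alpha_t$ and $\beta'_t=\beta_t$ compares one of these clocks with $0$ or $d_i$.

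The last clock $z$ represents $\lambda$. A $\ins{load}$ resets it at the relevant input letter. After the first $\ins{load}$, every transition requires $z\leq1$, and a dummy letter resets $z$ when $z=1$. The current time then has fractional part $\lambda$ iff $z\in\{0,1\}$. Since $u_i$ and $d_i$ are integers, a value and the timestamp of its letter have the same fractional part. A $\ins{store}$ therefore reads the output letter in the appropriate segment with $z\in\{0,1\}$. A $\ins{test}$ reads a dummy letter, in the same way, at the time that would represent the input $T[\lambda]$. It checks that the actual input letter comes strictly later or strictly earlier, as required.

The accepting locations are those entered by a tick after $\done$. There are $O(|\Pi|)\prod_iO(u_i)$ locations, and $u_i\leq Kd_i$. The clocks contribute a factor $n^{O(n)}\prod_i(2d_i)^{O(1)}\leq P^{O(1)}$ to $R(\Bb_\Pi)$.\qed
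\end{proof}

\paragraph{A memory with one-sided errors.} A \emph{symbol} of a data cell $c$ of line $i$ is a pair $(T,h)$ with $1\leq h\leq q$. Here $T$ is one of the first $d_i$ segments of the window if $c$ is falling, and one of the last $d_i$ if $c$ is rising. We order pairs lexicographically. We identify the symbols with the numbers $0,\dots,d_iq-1$, in increasing order for a falling cell and in decreasing order for a rising cell. For $v=(T,h)$ with $T$ of colour $\gamma$, define two macros:
\[
\begin{array}{l|l|l}
&\ c\text{ falling}&\ c\text{ rising}\\\hline
\ins{write}(c,v)\ &\ \ins{load}((\gamma,h)^-);\ \ins{store}(c,T)&\ \ins{load}((\gamma,h)^+);\ \ins{store}(c,T)\\
\ins{check}(c,v)&\ \ins{load}((\gamma,h-1)^+);\ \ins{test}(c,T)\ &\ \ins{load}((\gamma,h+1)^-);\ \ins{test}(c,T)
\end{array}
\]
The macro $\ins{init}$ first performs, for all $\gamma$ and all $0\leq h\leq q$,
\[
\ins{load}((\gamma,h+1)^-);\ \ins{test}((\gamma,h)^+,\text{home of }(\gamma,h)).
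\]
It then performs $\ins{write}(c,0)$ for every data cell $c$. We denote by $val(c)$ the number last written to $c$.

\begin{proposition}\label{prop:mem}
Consider a path made of $\ins{init}$ followed by $\ins{write}$ and $\ins{check}$ macros.
\begin{enumerate}
\item If it has a trace that satisfies $\psi$, then $v\leq val(c)$ at every $\ins{check}(c,v)$.
\item If $v=val(c)$ at every $\ins{check}(c,v)$, then it has a trace that satisfies $\psi$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\rho_{\gamma,h}$ be the fractional part of the input $\alpha_0$ of reference $(\gamma,h)$. For $T$ of colour $\gamma$ and $0\leq h\leq q+1$, let $\pi(T,h)=T[\rho_{\gamma,h}]$.

\smallskip\noindent\underline{Item 1.} No $\ins{store}$ is applied to a reference. By Proposition~\ref{prop:line}, its inputs satisfy $\alpha_t\leq\alpha_0\leq\beta_0\leq\beta_t$, and they all lie in its home. So loading $(\gamma,h)^-$ gives $\lambda\leq\rho_{\gamma,h}$, and loading $(\gamma,h)^+$ gives $\lambda\geq\rho_{\gamma,h}$. The tests of $\ins{init}$ then imply $\rho_{\gamma,h}<\rho_{\gamma,h+1}$. Hence $\pi$ is strictly increasing for the lexicographic order.

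Let $c$ be falling, and let $(T^*,h^*)$ be the symbol last written to it. That $\ins{write}$ produced an output at most $\pi(T^*,h^*)$. By Proposition~\ref{prop:line}, the same bound holds for all inputs of $c$ since then. A successful $\ins{check}(c,(T,h))$ finds an input greater than $\pi(T,h-1)$. Thus $(T^*,h^*)>(T,h-1)$, that is, $(T^*,h^*)\geq(T,h)$. For a rising cell all these inequalities are reversed, and so is the numbering.

\smallskip\noindent\underline{Item 2.} Let $\eta=1/(4r(q+3))$ and choose $\rho_{\gamma,h}=\gamma/r+4(h+1)\eta$. The points $\pi(T,h)$ are then at least $4\eta$ away from each other and from the ends of $T$. In round $0$, give both inputs of reference $(\gamma,h)$ the fractional part $\rho_{\gamma,h}$, and give each data cell the point $\pi(T,h)$ of its symbol $0$. Let the outputs be as the path prescribes, and let
\[
\alpha_{t+1}=\alpha'_t-\eta2^{-t-1},\qquad\beta_{t+1}=\beta'_t+\eta2^{-t-1}.
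\]
Each value of a reference stays within $\eta$ of its initial value. Hence each value of a data cell stays within $2\eta$ of the point of its current symbol, and no value leaves its segment.

We have $\alpha_t\leq\beta_t$ and $\alpha'_t\leq\beta'_t$, because the two cells of a reference drift apart and the two cells of any other slot use different halves of the window. Each $\ins{test}$ compares approximations of two points that are $4\eta$ apart in the required order. The total error is less than $3\eta$, so the test succeeds. We have built a trace, and it satisfies $\psi$ by Proposition~\ref{prop:line}.\qed
\end{proof}

\paragraph{A reliable memory.} An \emph{$N$-bit machine} $\Mm$ is a finite graph with an initial and a final state, whose edges are labelled by triples $(j,x,y)\in\{1,\dots,N\}\times\{0,1\}^2$. A run starts in the initial state with $N$ bits equal to $0$. An edge $(j,x,y)$ can be taken if bit $j$ equals $x$, and it sets this bit to $y$. A finite run is \emph{accepting} if it ends in the final state.

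\begin{theorem}\label{thm:sim}
For every $0<\varepsilon<1$ there is $C$ such that the following holds. For every delay formula $\psi$ with $n$ conjuncts, there is a natural number $N\geq(1-\varepsilon)S(\psi)-C\,E(\psi)$ such that, from every $N$-bit machine $\Mm$, one can build a TA $\Bb$ with these properties.
\begin{enumerate}
\item $\Bb$ has at most $2n+\lceil3/\varepsilon\rceil+2$ clocks, its constants are in $\{0,1,d_1,\dots,d_n\}$, and $R(\Bb)\leq(|\Mm|\,P(\psi))^C$.
\item $L(\Bb)\cap\sem{\psi}\neq\emptyset$ iff $\Mm$ has an accepting run.
\item Every word of $L(\Bb)\cap\sem{\psi}$ contains $\done$. The number of letters before the first $\done$ is at least the length of a shortest accepting run of $\Mm$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\mu_i\geq(1-2/r)k_i-2$, so $k_i\leq2\mu_i+4$. If $q<1$, then all $k_i$ are $O(1)$ and $S=O(E)$. We can then take $N=0$. The machine has no edges, and $\Bb$ accepts either nothing or the word with one $\done$ at each integer time. From now on, $q\geq1$.

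\smallskip\noindent\underline{Capacity.} A data cell of line $i$ holds $\lfloor\log(d_iq)\rfloor$ bits of the machine, read as a binary number. Let $N$ be the total number of these bits. Each group contains at most one reference, so the number $\nu_i$ of data cells of line $i$ satisfies
\[
2k_i\geq\nu_i\geq2(1-1/r)\mu_i\geq2(1-\varepsilon)k_i-4 .
\]
Since $q\leq K$, we obtain
\[
N\geq\sum_i\nu_i\big(\log(Kd_i)-\log(K/q)-1\big)\geq(1-\varepsilon)S-4E-2K\log(K/q).
\]
The definitions of $g$ and $q$ give $K=O(q+n)$. If $n\leq q$, then $K\log(K/q)=O(K)$. Otherwise $K=O(n)$ and $K\log(K/q)=O(n\log K)$. Both are $O(E)$, and \eqref{eq:outer} yields the bound on $N$.

\smallskip\noindent\underline{The program.} The nodes of $\Pi$ store a state of $\Mm$ and an integer $sum\in[0,P^2]$, initially $0$. An \emph{access} $(c,v,v')$ performs $\ins{check}(c,v)$, then $\ins{write}(c,v')$, and adds $v'-v$ to $sum$. It blocks if $sum$ leaves its range. The program has three phases.
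\begin{enumerate}
\item It performs $\ins{init}$.
\item It follows a path of $\Mm$ from the initial to the final state. For an edge $(j,x,y)$, let $c$ be the cell that holds bit $j$. The program guesses a content $v$ of $c$ in which this bit is $x$. It performs the access $(c,v,v')$, where $v'$ is $v$ with this bit set to $y$.
\item For each data cell $c$, it guesses $v$ and performs the access $(c,v,0)$. It then moves to its terminal node if $sum=0$.
\end{enumerate}
There are at most $2K$ cells, each with at most $P$ symbols, so $|\Pi|\leq(|\Mm|P)^{O(1)}$. We let $\Bb=\Bb_\Pi$, and item 1 follows from Proposition~\ref{prop:ta}.

\smallskip\noindent\underline{Correctness.} Suppose that $\Mm$ has an accepting run. Follow it, always guessing $v=val(c)$. Then $sum=\sum_cval(c)$ after every access, so $sum$ stays in range and ends at $0$. By Proposition~\ref{prop:mem}(2), this path has a trace that satisfies $\psi$.

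Conversely, take a word of $L(\Bb)\cap\sem{\psi}$ and the corresponding path of $\Pi$. Let $D=sum-\sum_cval(c)$. After $\ins{init}$ we have $D=0$. An access $(c,v,v')$ increases $D$ by
\[
(v'-v)-(v'-val(c))=val(c)-v,
\]
which is non-negative by Proposition~\ref{prop:mem}(1). At the end, $sum$ and all $val(c)$ are $0$, so $D=0$ again. Hence every guess was exact, and the second phase follows an accepting run of $\Mm$. Each edge of this run uses a new visit before $\done$. This proves items 2 and 3.\qed
\end{proof}

Suppose that $\varepsilon$ is fixed, $n=1$ and $I_1=[m,m+1]$, with $m$ in unary. A location of $\Bb$ is then a tuple of boundedly many numbers of $O(\log(m|\Mm|))$ bits, and transitions are defined by elementary arithmetic on them. So $\Bb$ is computable in logarithmic space.

\section{Lower bounds for MITL model-checking and satisfiability}\label{sec:lower}

In this section, we apply Theorem~\ref{thm:sim} to three machines: a counter, a machine for propositional satisfiability, and a space-bounded Turing machine.

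\paragraph{Finite abstractions.} The \emph{counter} has states $1,\dots,N+1$, with $1$ initial and $N+1$ final. From each $j\leq N$ it has an edge $(j,1,0)$ to $j+1$ and an edge $(j,0,1)$ to $1$. Its only accepting run counts through all $N$-bit numbers, and has at least $2^N-1$ edges.

\begin{theorem}\label{thm:price}
For every $0<\varepsilon<1$ there is $C$ such that the following holds. For every delay formula $\psi$, there are a TA $\Bb$ with $R(\Bb)\leq P(\psi)^C$ and a number $N\geq(1-\varepsilon)S(\psi)-C\,E(\psi)$ such that:
\begin{enumerate}
\item $L(\Bb)\cap\sem{\psi}$ is non-empty, and each of its words contains $\done$, but not before position $2^N$;
\item every B\"uchi automaton that accepts a non-empty subset of $\Unt(L(\Bb)\cap\sem{\psi})$ has at least $2^N$ states.
\end{enumerate}
Consequently, $\log\price(\psi)=(1+o(1))\,S(\psi)$ as $\min_ik(I_i)\to\infty$, uniformly in the number and the lengths of the intervals $I_i$.
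\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sim} to the counter. Its size is polynomial in $P(\psi)$, since $N\leq P(\psi)^2$. This gives item 1.

For item 2, take an accepting run in which the first $\done$ comes as early as possible. No state is repeated before this letter, since we could otherwise remove a loop. By item 1, there are at least $2^N$ such states.

Since $P(\psi)\leq2^{E(\psi)}$, item 2 and Theorem~\ref{thm:upper} give
\[
(1-\varepsilon)S(\psi)-2C\,E(\psi)\leq\log\price(\psi)\leq S(\psi)+O(E(\psi)).
\]
By \eqref{eq:outer}, $E(\psi)=O(S(\psi)/\log\min_ik(I_i))$, and $\varepsilon$ is arbitrary.\qed
\end{proof}

In particular, a counterexample given as a lasso $w_1w_2^\omega$ has $|w_1w_2|\geq2^N$.

\begin{example}
Let $I$ be bounded, with $l=\inf(I)$. As $l/|I|\to\infty$, both $\Box(a\Rightarrow\lozenge_Ib)$ and $\Box(a\Rightarrow\Box_I\neg b)$ have price $l^{(2+o(1))l/|I|}$. As $m\to\infty$, a conjunction of $n$ responses with interval $[m,m+1]$ has price $(nm)^{(2+o(1))nm}$.
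\end{example}

\paragraph{Model-checking.} Let $\psi_m$ be either $\varphi_m$ or $\Box(a\Rightarrow\Box_{[m,m+1]}\neg b)$. The latter is the negation of $\lozenge(a\wedge\lozenge_{[m,m+1]}b)$. The problem $\mathrm{MC}_x$ takes $m$ in unary and a TA $\Bb$ with at most $x$ clocks and constants in $\{0,1\}$. It asks whether $\Bb$ violates the specification $\neg\psi_m$, that is, whether $L(\Bb)\cap\sem{\psi_m}\neq\emptyset$.

SETH \cite{IP01} states that there is no $s<1$ such that, for every $k$, satisfiability of $k$-CNF formulas with $v$ variables is decidable in time $O(2^{sv})$. We also use the non-deterministic space hierarchy theorem: some language in $\mathrm{NSPACE}(v)$, where $v$ is the input length, is not accepted in non-deterministic space $o(v)$. It follows by diagonalisation from closure under complement \cite{Imm88,Sze88}.

\begin{theorem}\label{thm:mc}
For both choices of $\psi_m$:
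\begin{enumerate}
\item Each $\mathrm{MC}_x$ is decidable in time $m^{2m}2^{O(m)}|\Bb|^{O(1)}$, and in non-deterministic space $O(m\log m+\log|\Bb|)$. Over words with integer timestamps, these bounds become $2^{O(m)}|\Bb|^{O(1)}$ and $O(m+\log|\Bb|)$.
\item Under SETH, for every $\delta>0$ there is $x$ such that $\mathrm{MC}_x$ is not decidable in time $m^{(2-\delta)m}|\Bb|^{O(1)}$.
\item For some $x$, $\mathrm{MC}_x$ is not decidable in non-deterministic space $o(m\log m)+O(\log|\Bb|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{Item 1.} Here $R(\Bb)=O(|\Bb|)$, so Theorem~\ref{thm:upper} gives the first bounds. Over integer time, the weak orders disappear from its proof, and the multiset that describes the queue can be written with $O(m)$ bits.

\smallskip\noindent\underline{Item 2.} Assume $\delta<1$ and let $\varepsilon=\delta/4$. Theorem~\ref{thm:sim} provides $N(m)\geq(2-\delta/2)m\log m-O(m)$ bits, with $x=\lceil3/\varepsilon\rceil+4$ clocks. Given a $k$-CNF formula with $v$ variables, take the least $m$ with $N(m)\geq v$. Then
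\[
m\log m\leq(1+o(1))\,v/(2-\delta/2).
\]
Let $\Mm$ guess an assignment in its first $v$ bits, then choose and verify one literal in each clause. The resulting $\Bb$ has size polynomial in $v$. The assumed algorithm would decide satisfiability in time $2^{(s+o(1))v}$, where $s=(2-\delta)/(2-\delta/2)<1$ does not depend on $k$.

\smallskip\noindent\underline{Item 3.} Take the language of the hierarchy theorem, and a Turing machine for it with a binary work tape of $O(v)$ cells. On a given input of length $v$, it is an $O(v)$-bit machine whose states record the control state and the head positions. With $\varepsilon=1/2$, some $m=\Theta(v/\log v)$ provides enough bits. This is a logarithmic-space reduction to $\mathrm{MC}_{10}$. The assumed algorithm would accept the language in space $o(v)$.\qed
\end{proof}

\paragraph{Satisfiability.} It remains to absorb the system into the formula. Describing the runs of a TA by a formula is standard, but we need to do so with few modalities.

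\begin{proposition}\label{prop:sat}
Fix $x$. Let $(m,\Bb)$ be an instance of $\mathrm{MC}_x$ in which the first transition of every run is unguarded and resets all clocks. In logarithmic space, one can compute a formula $\Phi$ with one modality of interval $[m,m+1]$ and $O(\log|\Bb|)$ other modalities, whose finite endpoints are in $\{0,1\}$, such that the following holds. After contracting simultaneous repetitions of a letter and renaming letters, the models of $\Phi$ are exactly the words of $L(\Bb)\cap\sem{\psi_m}$.
\end{proposition}
\begin{proof}
Let the locations of $\Bb$ also record the parity of the number of letters read and, for each clock, the parity of its number of resets. The letters of $\Phi$ are the transitions, and a set of transitions stands for the disjunction of its elements. Give binary codes of length $O(\log|\Bb|)$ to transitions and locations. For $e\in\{0,1\}$, let $A_e$ contain the transitions whose source has letter parity $e$.

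For each $e$, and each set $H$ of transitions defined by the value of one bit of their code, take the conjuncts
\[
\Box\neg(A_e\,U_{(0,+\infty)}A_e),\qquad\Box\big(A_e\wedge H\Rightarrow\neg(A_e\,U(A_e\wedge\neg H))\big).
\]
They say that each maximal block of equal parity repeats one letter at one timestamp. For each bit of the location codes and each value, let $H^{tgt}$ and $H^{src}$ contain the transitions whose target, respectively source, has this value at this bit. Take
\[
\Box\big(A_e\wedge H^{tgt}\Rightarrow A_e\,U(A_{1-e}\wedge H^{src})\big).
\]
These conjuncts say that the blocks are finite and form a path. Contracting each block to one letter preserves all MITL formulas, by induction on the formula. We may thus assume that parities alternate. Two more conjuncts say that the path starts in the initial location and visits accepting locations infinitely often.

For the guards, fix a clock $z$, a parity $e$ and a constraint $z\bowtie c$. Let $Y$ contain the transitions whose target has $z$-parity $e$, and let $Z$ contain those in $Y$ that reset $z$. Let $G$ contain the transitions whose source has $z$-parity $e$ and whose guard includes $z\bowtie c$. Let position $i$ be in $Z$. The positions $j\geq i$ in $G$ with $Y$ true on $[i,j)$ are exactly those that test $z\bowtie c$ when the last reset of $z$ was at $i$.

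Let $J$ be the set of clock values that violate $z\bowtie c$. If $J$ is empty, there is nothing to check. If $J$ has positive length, take $\Box(Z\Rightarrow\neg(Y\,U_J\,G))$. The remaining case is the constraint $z>0$. It suffices to check it at its first test, so we take
\[
\Box\big(Z\wedge(Y\,U\,G)\Rightarrow(Y\wedge\neg G)\,U_{(0,+\infty)}\,G\big).
\]
The conjuncts so far describe the accepting runs of $\Bb$. The last one is $\psi_m$, with $a$ and $b$ replaced by the sets of transitions that they label.\qed
\end{proof}

\begin{corollary}
The following lower bounds hold already for formulas $\Phi$ of length $m^{O(1)}$ with one modality of interval $[m,m+1]$ and $O(\log m)$ other modalities, whose finite endpoints are in $\{0,1\}$.
\begin{enumerate}
\item For every $\varepsilon>0$ and all large $m$, there is a satisfiable $\Phi$ such that every B\"uchi automaton for $\Unt(\sem{\Phi})$ has at least $2^{(1-\varepsilon)S(\Phi)}$ states.
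\item Under SETH, there is no $\delta>0$ such that satisfiability is decidable in time $2^{(1-\delta)S(\Phi)+O(E(\Phi))}$ times a polynomial in the length of $\Phi$.
\item Satisfiability is not decidable in non-deterministic space $o(S(\Phi))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:sat} to the automata built for $\psi_m$ in the proofs of Theorems~\ref{thm:price} and~\ref{thm:mc}. For a fixed $\varepsilon$ and a fixed clause width, they have size $m^{O(1)}$. Hence $K(\Phi)=m+O(\log m)$, $S(\Phi)=(2+o(1))m\log m$ and $E(\Phi)=O(m)$. The three arguments then apply unchanged, with $\varepsilon/2$ in place of $\varepsilon$ for the first.\qed
\end{proof}

\end{document}
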